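# When Discretization Can Preserve a Causal Graph: An Exact Criterion for Mixed Data and Its Consequences for Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing continuous variables is widely held to destroy the Conditional Independence (CI) relations on which causal discovery rests. We determine when this is unavoidable. For generic mechanisms on a directed acyclic graph with mixed discrete-continuous variables, the continuous variables can be dichotomized so that the resulting table is exactly faithful to the graph if and only if any two non-adjacent discrete variables are d-separated by discrete variables. Each variable is coded on its own, and each level is a finite union of intervals. Every faithful Gaussian network admits such a dichotomization. The same freedom can also produce wrong graphs: a Gaussian vector without zero correlations can be dichotomized so as to be exactly faithful to any prescribed graph. These results follow from an exact description of all tables near independence that discretization can produce.

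**Keywords:** Discretization · Causal Discovery · Mixed Data · Faithfulness

## 1 Introduction

Discretization is a common first step in causal discovery (Sect. 1.1), and the usual ways of doing it distort the causal structure (Sect. 1.2). We characterize when the distortion can be avoided (Sect. 1.3).

### 1.1 Discretization in Causal Discovery

Constraint-based methods such as the PC algorithm read a Directed Acyclic Graph (DAG) off the CI relations of a distribution [24]. For discrete variables, these relations are polynomial equations in a finite table, and classical tests apply. For a continuous conditioning variable, no test is both uniformly valid and powerful without further assumptions [23]. It is therefore tempting to replace each continuous variable by a few levels.

### 1.2 Challenges in Mixed Data

Huegle, Hagedorn, and Schlosser [14] motivate their CI test for mixed data by the shortcomings of two alternatives. Discretization harms the learned graph, and Conditional Gaussian (CG) networks forbid continuous parents of discrete variables. The harm has a simple cause. Conditioning on a bin leaves variation inside the bin, so paths that should be blocked stay open.

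This explains why ordinary binning fails. It does not say whether every discretization fails, nor which parts of the causal structure survive all discretizations. Neither question has an obvious answer, since one coding per variable must satisfy all CI equations of the graph at once while keeping all of its dependences.

### 1.3 Contribution and Structure

We answer both questions at the level of distributions.

- We describe exactly which tables near independence arise by discretization, for every CG distribution (Thm. 1) and for generic mechanisms on every mixed DAG (Thm. 2).
- We give a necessary and sufficient graphical condition for the generic existence of an exactly faithful discretization with a given number of levels (Thm. 3). It always holds if discrete variables have only discrete parents.
- We determine all DAGs that discretization can produce from a given Gaussian distribution. Marginal independences are the only obstruction (Cor. 1). The same is true for generic continuous networks and for almost all members of a broad class of additive noise models (Cor. 2).

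Section 2 states the problem and discusses earlier work. Section 3 collects background. Section 4 presents the construction and the theorems, Sect. 5 gives an example, and Sect. 6 concludes. The appendices contain the remaining proofs.

## 2 The Faithful Discretization Problem

We formalize the problem (Sect. 2.1), record two obstructions (Sect. 2.2), and review related work (Sect. 2.3).

### 2.1 Problem Description

Let $\mathcal G$ be a DAG on $\mathbf V=D\sqcup C$. Each discrete variable $X_v$, $v\in D$, has a fixed finite range with at least two elements, and $\mathcal X_D$ is the product of these ranges. The continuous variables $X_c$, $c\in C=\{1,\dots,d\}$, are real-valued. Every vertex counts as its own ancestor. A *network* on $\mathcal G$ is a distribution $P$ such that

**(A1)** $P$ has density $\prod_v p_v(x_v\mid x_{\mathrm{pa}(v)})$ with respect to counting and Lebesgue measure, where the conditional densities (*mechanisms*) $p_v$ are strictly positive.

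A *$k$-level discretization* consists of measurable maps $q_c:\mathbb R\to\{0,\dots,k-1\}$. It is *simple* if every level set is a finite union of intervals. Its *table* is the distribution of $(X_D,(q_c(X_c))_{c\in C})$. Thus discrete variables are left unchanged, and $q_c$ sees only $X_c$.

A distribution is *faithful* to a DAG if its CI relations are exactly the d-separations of that DAG. In our usage this includes the Markov property. A discretization is Markov or faithful if its table is. If both $P$ and a discretization are faithful to $\mathcal G$, the discretization preserves every conditional independence and every conditional dependence.

A property holds for *generic* networks if there is a polynomial $F$ in the probabilities of finitely many boxes such that $F(P)\ne0$ for some network, and the property holds whenever $F(P)\neq0$. If the mechanisms of two networks are interpolated linearly, $F$ is a polynomial in the interpolation parameter, cf. [4]. Hence $\{F\ne0\}$ is open and dense in total variation, and finitely many generic properties hold simultaneously for generic networks.

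### 2.2 Fundamental Limits of Discretization

Part (a) of the following observation is folklore.

**Proposition 1 (Two Obstructions).** *Let $P$ be Markov to $X_1\leftarrow X_2\to X_3$, with $X_2$ continuous.*

*(a) Suppose $\varphi_i(z)=P(X_i\in B_i\mid X_2=z)$ is strictly increasing for $i=1,3$. Then no discretization in which $B_1$ and $B_3$ are unions of levels is Markov.*

*(b) The density $(1+x_1x_2)(1+x_2x_3)/8$ on $(-1,1)^3$ has no faithful discretization.*

*Proof.* Given a level $E$ of $X_2$ with positive probability, the covariance of the two indicators is $\mathrm{Cov}(\varphi_1(X_2),\varphi_3(X_2)\mid X_2\in E)$. In (a) this is positive. In (b) it equals $a(B_1)a(B_3)\mathrm{Var}(X_2\mid X_2\in E)$, where $a(B)=\frac12\int_Bx\,dx$. The Markov property forces $a$ to vanish on all levels of $X_1$ or on all levels of $X_3$. That discretized variable is then independent of the others. □

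By (a), ordered bins fail for the Gaussian fork, so levels must be allowed to consist of several intervals. Part (a) also shows that every discretization fails if $X_1$ and $X_3$ are binary with increasing logistic mechanisms, so the types of the variables matter. By (b), some exceptional distributions must be excluded even when all variables are continuous.

### 2.3 Related Work

**Discretization for Structure Learning:** Score-based methods choose bins jointly with the graph [5, 12, 20]. Binning is known to create spurious dependence [18], and its effect on causal discovery has been studied by simulation [6]. Sun et al. [26] correct for it under a latent Gaussian model. To our knowledge, the existence of exactly faithful discretizations has not been established before, even for Gaussian networks.

**Variable Choice and Collapsibility:** Transformations that mix several variables can change a causal graph [8]. We transform one variable at a time. Our graphical condition is CI collapsibility onto the discrete variables [1, 27]. It resembles the condition on paths between discrete vertices in decomposable marked graphs [17].

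**Simulation and Multilinear Algebra:** Non-interactive simulation asks which distributions separated parties can approximate from many copies of a shared source [15]. We require exact simulation from one copy. Our algebraic step follows the principle that sufficiently non-degenerate forms can be restricted to any prescribed smaller ones [2, 3, 16]. We prove the elementary real version that we need.

## 3 Background: Randomized Discretization and Hidden Variables

We introduce coordinates for tables (Sect. 3.1) and state the results on graphical models that we use (Sect. 3.2).

### 3.1 Introduction to Randomized Discretization

Put $r=k-1$. A *randomized* discretization draws the levels independently given $X$, with
$$P(q_c=a\mid X)=1/k+f_{c,a}(X_c),\qquad a=1,\dots,r,$$
and gives the remaining probability to level $0$. Let $Z_{c,a}=\mathbb 1\{q_c=a\}-1/k$. For $S\subseteq C$, $\delta\in\mathcal X_D$, and $a\in\{1,\dots,r\}^S$, the moments
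$$m_S(\delta;a)=\mathbb E\Big[\mathbb 1\{X_D=\delta\}\prod_{c\in S}Z_{c,a_c}\Big]=\mathbb E\Big[\mathbb 1\{X_D=\delta\}\prod_{c\in S}f_{c,a_c}(X_c)\Big]\tag{1}$$
are linear coordinates for the table. Here $m_\emptyset$ is the discrete margin $P_D$. The choice $f=0$ gives the *base table* $Q^0=P_D\otimes\mathrm{Uniform}$, for which all other moments vanish.

Randomization can be removed, as in Dvoretzky, Wald, and Wolfowitz [7]. Throughout, step functions have finitely many steps.

**Lemma 1 (Removing Randomization).** *Let $P$ have a density. If all $f_{c,a}$ are step functions, then a simple discretization has the same table.*

*Proof.* Stromquist and Woodall [25] show that, for finitely many atomless finite measures on an interval and $\lambda\in[0,1]$, some finite union of intervals receives the fraction $\lambda$ of each measure. Fix $c$. For each joint value $\omega$ of $X_D$ and the other levels, the measure $\nu_\omega=P(X_c\in\cdot\,,\omega)$ is atomless. Consider each interval on which the level probabilities of $c$ are constant. By repeated use of [25], divide it among the levels in these proportions, simultaneously for all $\nu_\omega$. The table is unchanged. Treat the variables in turn. □

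### 3.2 Properties of Discrete Graphical Models

**(F1)** For any DAG and finite ranges of size at least two, the conditional probability parameters that give unfaithful distributions lie in the zero set of a non-zero polynomial [19].

**(F2)** The d-separations of a DAG among a subset $D$ of its vertices are those of its maximal ancestral graph on $D$. There, $u$ and $v$ are adjacent exactly if no subset of $D\setminus\{u,v\}$ d-separates them, and the edge is $u\to v$ if $u$ is an ancestor of $v$ [21].

**(F3)** Consider a DAG with hidden vertices, whose state spaces are unrestricted, and observed vertices with finite ranges. Its *margins* are the observed distributions that it can generate. Let $\mathcal N$ be the set of strictly positive distributions in its *nested Markov model* [9, 10, 22]. Then:

1. $\mathcal N$ is defined within the open simplex by polynomial equations, and it contains all strictly positive margins.
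2. There is a polynomial bijection $\gamma$ from an open subset of a Euclidean space onto $\mathcal N$. Its inverse is the restriction of a rational map without poles in the open simplex [10].
3. Every polynomial that vanishes on all margins vanishes on $\mathcal N$ [9].

We apply (F3) to the DAG $\mathcal G^*$ obtained from $\mathcal G$ by hiding every $c\in C$ and giving it an observed child $q_c$. Every table of a network on $\mathcal G$ is a margin of $\mathcal G^*$.

## 4 Our Approach: Discretization with a Prescribed Table

We reduce the problem to multilinear equations (Sect. 4.1) and solve them (Sect. 4.2). This identifies the attainable tables (Sect. 4.3) and the attainable graphs (Sect. 4.4).

### 4.1 Introduction to Multilinear Systems

A *system* is a finite family $(T_j)_{j\in J}$, where $T_j$ is a real multilinear form with one step-function argument for each $c$ in a non-empty set $S_j\subseteq C$. For lists of functions $g=(g_{c,b})$, write
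$$T[g]=\big(T_j((g_{c,b_c})_{c\in S_j})\big)_{j,b}$$
for the array of all values. We wish to solve $T[f]=y$ with $r$ small functions per variable.

We use longer auxiliary lists, of lengths
$$K_c=r+|J|\prod_{u<c}K_u .$$
Given an array of this format, collect its entries with $\max S_j=c$ in a matrix $M_c$. The columns are indexed by $b_c$, and the rows by $j$ and $(b_u)_{u\in S_j\setminus c}$. There are at most $K_c-r$ rows. Different matrices use different entries, so
$$\Delta=\prod_{c\in C}\det(M_cM_c^\top)$$
is a non-zero polynomial in the array. We call $g$ *non-degenerate* if $\Delta(T[g])\neq0$.

### 4.2 Algorithm for Prescribing a Table

A non-degenerate $g$ turns the system into a sequence of linear problems. In Algorithm 1, $y_j$ is read as a matrix whose columns are indexed by the level of $\max S_j$.

> **Algorithm 1.** Solving $T[f]=y$
>
> **Input:** A non-degenerate $g$, the matrices $M_c$ of $T[g]$, and a target $y$
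> **Output:** Step functions $f_{c,a}$ for $c\in C$ and $a=1,\dots,r$
>
> 1. **for** $c=1,\dots,d$ **do**
> 2. &emsp; $R_c:=$ the stack of $\big(\bigotimes_{u\in S_j\setminus c}B_u\big)y_j$ over all $j$ with $\max S_j=c$
> 3. &emsp; $N_c:=$ a fixed matrix with $r$ orthonormal columns in $\ker M_c$
> 4. &emsp; $A_c:=M_c^\top(M_cM_c^\top)^{-1}R_c+N_c$
> 5. &emsp; $B_c:=A_c(A_c^\top A_c)^{-1}$
> 6. **end for**
> 7. **return** $f_{c,a}:=\sum_bA_c(b,a)\,g_{c,b}$

**Lemma 2 (Local Solvability).** *Suppose a non-degenerate $g$ exists. For every $\eta>0$ there is an $\epsilon>0$ such that every array $y$ with $\|y\|_\infty\le\epsilon$ equals $T[f]$ for step functions with $\|f_{c,a}\|_\infty\le\eta$.*

The proof is in Appendix A. For $\eta\le1/k^2$, these functions define a randomized discretization with positive level probabilities, and Lemma 1 makes it simple.

### 4.3 Properties of the Attainable Tables

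A *CG distribution* has $P_D>0$, and each conditional distribution $P^\delta$ of $X_C$ given $X_D=\delta$ is a non-singular Gaussian. We write $P^\delta_S$ for its margin on $S$, and use the same notation for tables. The case $D=\emptyset$ is allowed.

**Theorem 1 (Attainable Tables of CG Distributions).** *Let $P$ be any CG distribution and $k\ge2$. There is a neighborhood of $Q^0$ in which a distribution $Q$ is the table of a simple $k$-level discretization if and only if*

*(i) $Q_D=P_D$;*

*(ii) any two disjoint subsets of $C$ that are independent under $P^\delta$ are independent under $Q^\delta$;*

*(iii) $P_S^\delta=P_S^{\delta'}$ implies $Q_S^\delta=Q_S^{\delta'}$.*

In particular, CI relations with continuous conditioning variables impose nothing beyond (i)–(iii). The proof applies Lemma 2 to joint cumulants. Exponential test functions show that the relevant cumulants satisfy no polynomial relation, so a non-degenerate $g$ exists. See Appendix B.

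**Theorem 2 (Attainable Tables of Generic Networks).** *Let $\mathcal G$ be any mixed DAG and $k\geq2$. For generic networks $P$ on $\mathcal G$, there is a neighborhood of $Q^0$ in which $Q$ is the table of a simple $k$-level discretization if and only if $Q_D=P_D$ and $Q$ lies in the nested Markov model of $\mathcal G^*$.*

The proof uses the closure of the nested model under recoding of levels. This forces it to have a local chart that is multilinear in $f$, to which Lemma 2 applies. See Appendix C.

### 4.4 Discretization-Based Causal Discovery

Our main result concerns the following condition on a DAG.

**(A2)** Any two non-adjacent discrete vertices are d-separated by some set of discrete vertices.

It holds if there is at most one discrete variable, and it holds if discrete variables have only discrete parents. It also allows many graphs with continuous parents of discrete variables.

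**Theorem 3 (Criterion for Faithful Discretization).** *For a mixed DAG $\mathcal G$ and any $k\ge2$, the following are equivalent.*

*(a) $\mathcal G$ satisfies (A2).*

*(b) Generic networks on $\mathcal G$ have a simple $k$-level discretization that is faithful to $\mathcal G$.*

*(c) The networks with a possibly randomized $k$-level discretization that is Markov to $\mathcal G$ are dense, in total variation, among all networks on $\mathcal G$.*

Thus two levels suffice generically, or else every fixed number of levels fails on a non-empty open set. Under (A2), the proof finds faithful tables near $Q^0$ and attains them by Thm. 2. Without (A2), it constructs a dependence between two discrete variables that no discretization can block. See Appendix D, which also proves the corollaries.

**Corollary 1 (All Graphs Obtainable from a Gaussian).** *Let $P$ be any non-singular Gaussian distribution, $\mathcal H$ any DAG on its variables, and $k\ge2$. A simple $k$-level discretization faithful to $\mathcal H$ exists if and only if any two variables with a common ancestor in $\mathcal H$ are correlated under $P$.*

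So every faithful Gaussian network has a dichotomization with exactly the same CI relations. If no correlation vanishes, it also has a dichotomization faithful to each other DAG.

**Corollary 2 (Further Model Classes).** *Let $k\geq2$.*

*(a) Let discrete variables have only discrete parents. Let each continuous variable be linear Gaussian in its continuous parents, with intercept, slopes, and variance depending freely on its discrete parents. For Lebesgue-almost all parameters, there is a simple $k$-level discretization faithful to $\mathcal G$.*

*(b) Let $D=\emptyset$. For generic networks on $\mathcal G$, a simple $k$-level discretization faithful to $\mathcal H$ exists if and only if any two vertices with a common ancestor in $\mathcal H$ have one in $\mathcal G$.*

*(c) The equivalence in (b) also holds for almost all $\theta$ in every model $X_v=\sum_i\theta_{v,i}h_{v,i}(X_{\mathrm{pa}(v)})+\varepsilon_v$. Here the noises are independent standard normal, and the finitely many measurable functions $h_{v,i}$ grow at most linearly and include the parent coordinates.*

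For each of these fixed discretizations, Pearson's statistic on $n$ samples is $O_P(1)$ for a CI relation that holds in the table and of order $n$ for one that fails. With critical values tending to infinity at rate $o(n)$, the PC algorithm therefore converges to the equivalence class of the prescribed graph. If that graph is wrong, fresh discretized data will not reveal it.

## 5 A Worked Example

Small cases need few cut points. Let $X_1\to X_2\to X_3$ be a standardized Gaussian chain with correlations $\rho_{12},\rho_{23}\in(0,1)$. Code $X_2$ and $X_3$ by their signs, and set
$$q_1(x)=\begin{cases}\operatorname{sign}(x),&|x|>t,\\-\operatorname{sign}(x),&|x|\le t.\end{cases}$$
Odd moments vanish by symmetry. With $r_{ij}=\mathbb E[q_iq_j]$, the table is therefore Markov exactly if $h(t)=r_{13}-r_{12}r_{23}$ vanishes. The proof of Prop. 1(a) gives $h(0)>0$, and $h(\infty)=-h(0)$. Hence $h$ has a root $t^*\in(0,\infty)$.

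At this root, $r_{12}\ne0$. To see this, write $\varphi_i(x)=\mathbb E[q_i\mid X_1=x]=2\Phi(a_ix)-1$, where $\Phi$ is the standard normal distribution function and $a_2>a_3>0$. The ratio $\varphi_3/\varphi_2$ increases strictly on $(0,\infty)$, because the ratio of the derivatives does. With $\lambda=\varphi_3(t^*)/\varphi_2(t^*)$,
$$r_{13}-\lambda r_{12}=2\int_0^\infty\operatorname{sign}(x-t^*)\,(\varphi_3-\lambda\varphi_2)\,d\Phi>0 .$$
Since $r_{13}=r_{12}r_{23}$, we obtain $r_{12}\neq0$. The table is a positive binary Markov chain with non-zero correlations, so it is faithful. Five cut points suffice in total, although no number of ordered bins does.

## 6 Conclusion

For generic mechanisms, whether a fixed number of levels can preserve a causal graph depends only on how its discrete variables are separated. For Gaussian data, a suitable coding preserves the true graph exactly, and other codings produce every graph that respects the marginal independences. An exact graphical fit after a flexible coding is thus no evidence that the graph is causal.

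These are existence results. The discretization depends on $P$, and the general construction may use many intervals and leave only weak dependence. We do not provide a procedure for learning a faithful coding from data. The largest dependence that a faithful discretization can retain, and the fewest cut points it needs, remain open.

## Appendix A: Proof of Lemma 2

Since $M_cN_c=0$, line 4 of Algorithm 1 gives $M_cA_c=R_c$ and $N_c^\top A_c=I$. Thus $A_c$ has rank $r$, line 5 is defined, and $A_c^\top B_c=I$.

Let $\max S_j=c$, and let $M_{c,j}$ be the rows of $M_c$ belonging to $j$. By multilinearity, the $j$-th part of $T[f]$ is
$$\Big(\bigotimes_{u\in S_j\setminus c}A_u^\top\Big)M_{c,j}A_c=\Big(\bigotimes_{u\in S_j\setminus c}A_u^\top B_u\Big)y_j=y_j .$$

All matrices depend continuously on $y$. The output is therefore bounded by some $L>0$ for $\|y\|_\infty\le1$. Put $s=\min(1,\eta/L)$ and $\epsilon=s^d$. Given $\|y\|_\infty\le\epsilon$, run the algorithm on $(s^{-|S_j|}y_j)_j$ and multiply all output functions by $s$. □

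## Appendix B: Proof of Theorem 1

Every discretization satisfies (i)–(iii). We prove the converse.

**Step 1: The system.** Call a Gaussian distribution *connected* if the graph of its non-zero covariances is connected. Let $J$ consist of the pairs $(S,N)$, where $\emptyset\ne S\subseteq C$ and $N$ is a connected member of the set $\{P^\delta_S:\delta\in\mathcal X_D\}$. Let $T_{S,N}$ be the joint cumulant
$$T_{S,N}\big((f_c)_{c\in S}\big)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E_N\prod_{c\in B}f_c(X_c),\tag{2}$$
where $\pi$ runs over the partitions of $S$.

We use two standard algebraic facts. The cumulants of all subsets determine their moments. Moreover, if the moments factorize across a split of $S$ into two non-empty parts, then the cumulant of $S$ is zero. Both facts hold for formal moments, because cumulants are the square-free coefficients of the logarithm of the moment generating polynomial.

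**Step 2: Reduction to non-degeneracy.** Let $Q$ satisfy (i)–(iii). Define $y_{S,N}(a)$ as the cumulant of $(Z_{c,a_c})_{c\in S}$ under $Q^\delta$, for any $\delta$ with $P_S^\delta=N$. This is well defined by (iii), and $y\to0$ as $Q\to Q^0$.

Suppose a non-degenerate $g$ exists. For $Q$ close to $Q^0$, Lemma 2 gives a randomized discretization with $T[f]=y$. By (1), its table has the same conditional cumulants as $Q$ whenever $P_S^\delta$ is connected. In the other cases both cumulants vanish, by independence and (ii). With (i), the table equals $Q$, and Lemma 1 finishes the proof.

**Step 3: Exponential test functions.** Suppose, for a contradiction, that $\Delta(T[g])=0$ for all step functions $g$. By Hölder's inequality and the density of step functions in $L^d$ of each marginal distribution, this extends to
$$g_{c,b}(x)=\sum_{\ell\in\Lambda}w_{c,b,\ell}\exp(t_{c\ell}x),$$
for any finite label set $\Lambda$ and real $w,t$. If $N$ has means $\mu_c$ and covariances $\sigma_{cc'}$, then
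$$\mathbb E_N\prod_{c\in B}e^{t_{c\ell_c}X_c}=\exp\Big(\sum_{c\in B}\big(\mu_ct_{c\ell_c}+\tfrac12\sigma_{cc}t_{c\ell_c}^2\big)+\sum_{c<c'\text{ in }B}\sigma_{cc'}t_{c\ell_c}t_{c'\ell_{c'}}\Big).$$
In these expressions, replace the monomials $t_{c\ell}$, $\frac12t_{c\ell}^2$, and $t_{c\ell}t_{c'\ell'}$ by free real variables $\alpha_{c\ell}$, $\beta_{c\ell}$, and $\zeta_{c\ell,c'\ell'}$. Call the resulting array $\tilde T$.

For fixed $w$, the function $\Delta(\tilde T)$ is a linear combination of exponentials of distinct linear forms in $(\alpha,\beta,\zeta)$. Substituting the monomials back turns these forms into distinct polynomials in $t$ without constant term. The exponentials of such polynomials are linearly independent. Indeed, the polynomials remain distinct on a generic line through the origin, and along that line one term of any non-trivial combination dominates at infinity. Hence all coefficients vanish, and $\Delta(\tilde T)\equiv0$.

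**Step 4: The array $\tilde T$ is arbitrary.** Set $\zeta_{c\ell,c'\ell'}=0$ for $\ell\ne\ell'$. The formal moments then factorize across labels, so cumulants involving different labels vanish. With $\xi_\ell$ denoting the remaining variables of label $\ell$,
$$\tilde T_{S,N}(b)=\sum_{\ell}\kappa_{S,N}(\xi_\ell)\prod_{c\in S}w_{c,b_c,\ell},$$
where
$$\kappa_{S,N}(\xi)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\exp\Big(\sum_{c\in S}(\mu_c\alpha_c+\sigma_{cc}\beta_c)+\sum_{B\in\pi}\ \sum_{c<c'\text{ in }B}\sigma_{cc'}\zeta_{cc'}\Big).$$

For fixed $S$, the functions $\kappa_{S,N}$ are linearly independent. The exponent of the one-block term determines $N$, and its non-zero $\zeta$-coefficients form a connected graph on $S$. In every other term that graph is disconnected. So each $\kappa_{S,N}$ contains an exponential that occurs in no other. Consequently, the vectors $(\kappa_{S,N}(\xi))_N$ span their coordinate space as $\xi$ varies.

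Fix $S$ and $b=(b_c)_{c\in S}$. Add a label whose weights vanish except at the pairs $(c,b_c)$, $c\in S$. It adds an arbitrary multiple of one such vector to the entries $(\tilde T_{S,N}(b))_N$. All other entries that it affects belong to proper subsets of $S$. Treating the sets $S$ in order of decreasing size, we can therefore make $\tilde T$ equal to any prescribed array with finitely many labels. Then $\Delta$ is the zero polynomial, which is a contradiction. □

## Appendix C: Proof of Theorem 2

We allow $r_c+1\geq2$ levels for variable $c$, with centering $1/(r_c+1)$ in (1). For a format $\mathbf r=(r_c)$, let $\mathcal M_{\mathbf r}$ be the set of tables of all randomized discretizations of all networks on $\mathcal G$. Let $\mathcal N_{\mathbf r}$ be the positive nested model of $\mathcal G^*$. We work in the coordinates $m=(m_S)_S$.

By (F3.2), $\mathcal N_{\mathbf r}$ is an embedded manifold, and the Jacobian $\Gamma$ of its parametrization has full column rank. The orthogonal projection $\Gamma(\Gamma^\top\Gamma)^{-1}\Gamma^\top$ onto its tangent space is thus a rational function of the point, without poles on $\mathcal N_{\mathbf r}$.

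**Step 1: A polynomial that vanishes on $\mathcal M_{\mathbf r}$ vanishes on $\mathcal N_{\mathbf r}$.** By (F3.3), it suffices to approximate each margin of $\mathcal G^*$ by elements of $\mathcal M_{\mathbf r}$.

Write every variable as a function of its parents and an independent uniform noise. Let each hidden vertex simply forward its noise and all its inputs, cf. [11]. Each observed variable is then a finite-valued measurable function of noises and finite-valued inputs. Approximate these functions in measure by functions that use finitely many binary digits of the noises. This changes the margin arbitrarily little, and finitely many hidden states now suffice. Represent these states by uniform distributions on disjoint intervals. Finally, mix each mechanism with a small multiple of a positive density to obtain (A1).

**Step 2: Tangent spaces.** For matrices $A_c\in\mathbb R^{r_c'\times r_c}$, let $L_A$ act on $m_S$ by $I\otimes\bigotimes_{c\in S}A_c$. For small $A$, this is the effect of recoding each level with the positive probabilities
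$$P(q_c'=a\mid q_c)=\frac1{r_c'+1}+\sum_bA_c(a,b)Z_{c,b},\qquad a=1,\dots,r'_c.$$
So $L_A\mathcal M_{\mathbf r}\subseteq\mathcal N_{\mathbf r'}$. By Step 1 and (F3.1), also $L_A\mathcal N_{\mathbf r}\subseteq\mathcal N_{\mathbf r'}$.

Let $\rho$ be the discrete margin of an element of some $\mathcal N_{\mathbf r}$. Taking $A=0$ shows that the base point $(\rho,0)$ lies in the model of every format. Let $\mathcal T_{\mathbf r}$ be the tangent space there. Since $L_A$ preserves base points, $L_A\mathcal T_{\mathbf r}\subseteq\mathcal T_{\mathbf r'}$ for small $A$. The inclusion holds for all $A$, because it is a polynomial condition on $A$.

The choice $A_c=s_cI$ multiplies $m_S$ by $\prod_{c\in S}s_c$. These monomials are linearly independent, so $\mathcal T_{\mathbf r}$ is the direct sum of its components indexed by $S$. Let $E_S(\rho)\subseteq\mathbb R^{\mathcal X_D}$ be the $S$-component in the format $(1,\dots,1)$. Choosing coordinate projections and coordinate inclusions for the $A_c$ gives the two inclusions in
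$$\mathcal T_{\mathbf r}=\bigoplus_{S\subseteq C}E_S(\rho)\otimes\bigotimes_{c\in S}\mathbb R^{r_c}.\tag{3}$$

**Step 3: A multilinear chart.** The orthogonal projection $\Pi_S(\rho)$ onto $E_S(\rho)$ is rational in $\rho$. In the parameters of (F3.2), its trace is a rational function that is integer-valued on an open set. Its rank is therefore constant.

Fix a reference margin $\rho^*$. For each $S\neq\emptyset$, select rows of $\Pi_S$ that form a basis of $E_S$ at $\rho^*$. Denote all selected rows by $e_j(\rho)$, $j\in J$, and let $S_j$ be the corresponding set. For a table $Q$ of any format, put
$$Y_\rho(Q)=\Big(\sum_\delta e_j(\rho)(\delta)\,m_{S_j}(\delta;b)\Big)_{j,b}.$$
Whenever the selected rows are bases at $\rho$, (3) and the inverse function theorem show that
$$Q\mapsto\big(\Pi_\emptyset(\rho)(Q_D-\rho),\ Y_\rho(Q)\big)\tag{4}$$
maps a neighborhood of $(\rho,0)$ in $\mathcal N_{\mathbf r}$ bijectively onto a neighborhood of zero. The target space is the product of $E_\emptyset(\rho)$ and the space of all arrays.

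**Step 4: The exceptional polynomial.** Take the format $\mathbf K=(K_c)$ of Sect. 4.1. On $\mathcal N_{\mathbf K}$, write
$$\Delta(Y_{Q_D}(Q))=F_1(Q)/F_2(Q),$$
with polynomials $F_1,F_2$ and $F_2$ nowhere zero on $\mathcal N_{\mathbf K}$.

We claim that $F_1$ does not vanish identically there. Choose a small array $y$ with $\Delta(y)\ne0$, and let $Q$ have coordinates $(0,y)$ in the chart (4) at $\rho^*$. The nearby point $(Q_D,0)$ has coordinates $(0,0)$, so $Q_D=\rho^*$. Hence $F_1(Q)\ne0$.

By Step 1, $F_1$ is non-zero at the table of some randomized discretization of some network. By approximation in $L^1$, its level probabilities may be taken to be positive step functions. Fix them, write them as $1/(K_c+1)+g_{c,b}$, and let $Q_g(P)\in\mathcal N_{\mathbf K}$ be the table that they produce from a network $P$. Then $F(P)=F_1(Q_g(P))$ is a polynomial in finitely many box probabilities, and it is non-zero for some network.

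**Step 5: Conclusion.** Let $F(P)\ne0$ and $\rho=P_D$. Consider the system
$$T_j\big((f_c)_{c\in S_j}\big)=\mathbb E_P\Big[e_j(\rho)(X_D)\prod_{c\in S_j}f_c(X_c)\Big].$$
By (1), $T[g]=Y_\rho(Q_g(P))$, so $g$ is non-degenerate. The rows $e_j(\rho)$ belonging to one set $S$ must then be linearly independent, since otherwise the rows of $M_{\max S}$ would be dependent. They are thus bases, and (4) is a chart at $Q^0$.

Let $Q$ be a $k$-level element of the nested model with $Q_D=\rho$. Choose $\eta\le1/k^2$ so small that all $f$ bounded by $\eta$ produce tables in the domain of the chart. For $Q$ close enough to $Q^0$, Lemma 2 gives such an $f$ with $T[f]=Y_\rho(Q)$. Its table has the same coordinates (4) as $Q$, and hence equals $Q$. Lemma 1 gives a simple discretization. The converse follows from (F3.1). □

## Appendix D: Proofs of Theorem 3 and the Corollaries

### D.1 Faithful Tables near the Base Table

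Let $\mathcal G_D$ be the subgraph induced by $D$. Under (A2), it is the maximal ancestral graph in (F2). Thus the discrete margin of any distribution Markov to $\mathcal G$ is Markov to $\mathcal G_D$.

**Lemma 3.** *Assume (A2). There is a non-zero rational function $\psi$ of the conditional probabilities of $\mathcal G_D$, without poles at positive parameters, with the following property. If $P_D$ is positive and Markov to $\mathcal G_D$, and $\psi\ne0$ at its parameters, then arbitrarily close to $Q^0$ there are distributions faithful to $\mathcal G$ with discrete margin $P_D$.*

*Proof.* Parametrize the finite Markov tables of $\mathcal G$ by $(\vartheta,\tau)$ as follows. For a discrete vertex, $\vartheta$ gives its conditional probabilities when all its parents in $C$ are at level $0$, and $\tau$ gives the deviations at other levels. For a vertex in $C$, $\tau$ gives the deviations from $1/k$. Let $h(\vartheta,\tau)$ be the $\mathcal G_D$-parameters of the discrete margin. This map is rational, and $h(\vartheta,0)=\vartheta$.

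For positive $\vartheta_0$, the implicit function theorem solves $h(\vartheta,\tau)=\vartheta_0$ by an analytic function $\vartheta(\vartheta_0,\tau)$ near $\tau=0$. Let $\Psi$ be the polynomial in (F1). By implicit differentiation, the Taylor coefficients in $\tau$ of $\Psi(\vartheta(\vartheta_0,\tau),\tau)$ are rational in $\vartheta_0$, without poles at positive parameters. They are not all identically zero, because $(\vartheta_0,\tau)\mapsto(\vartheta,\tau)$ is a local diffeomorphism. Let $\psi$ be a non-zero coefficient. If $\psi(\vartheta_0)\neq0$, then $\Psi\ne0$ for some arbitrarily small $\tau$. □

For $D=\emptyset$, $\psi$ is a non-zero constant, so the lemma has no exceptions.

### D.2 Proof of Theorem 3

**(a) ⇒ (b).** The condition $\psi\ne0$ is generic, since every positive parameter of $\mathcal G_D$ occurs in some network. Positive tables Markov to $\mathcal G$ are margins of $\mathcal G^*$, so they lie in its nested model. By Thm. 2, the faithful tables of Lemma 3 are attained once they are close enough to $Q^0$.

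**(b) ⇒ (c).** Generic sets are dense.

**(c) ⇒ (a).** Suppose (A2) fails for $u,v\in D$. Let $U$ be the set of ancestors of $\{u,v\}$, and put $R=(U\cap D)\setminus\{u,v\}$. The vertices $u,v$ are non-adjacent and, by acyclicity, have no common child in $U$. By the moralization criterion [17], every table Markov to $\mathcal G$ satisfies
$$u\perp\!\!\!\perp v\mid U\setminus\{u,v\}.\tag{5}$$
We construct a distribution for which every randomized discretization violates (5).

*A path with disjoint tails.* This reduction is familiar from completeness proofs for d-separation [13, 19]. Since $R$ does not d-separate $u$ and $v$, there is a path $\pi$ between them that is open given $R$. Each collider on it has a *tail*: a directed path, possibly trivial, that starts at the collider and meets $R$ only in its last vertex. All of these paths lie in $U$. Choose them with minimal total length.

Suppose the tail of $x$ meets $\pi$ again, first at $y$. Replace the part of $\pi$ between $x$ and $y$ by this piece of the tail. If $y$ is a collider of the new path, give it the rest of the tail. The new path is open and the total length is smaller, which is impossible. Similarly, suppose the tails of $x$ and $x'$ meet, and let $y$ be the first vertex of the former that lies on the latter. Replace the part of $\pi$ between $x$ and $x'$ by the two pieces leading to $y$, and give $y$ the rest of one tail. Again the total length decreases.

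So the tails are disjoint and meet $\pi$ only at their starting points. The inner non-colliders of $\pi$ lie in $U\setminus(R\cup\{u,v\})$ and are therefore continuous.

*The distribution $P_0$.* Label two values of each discrete variable as $0$ and $1$. Every edge of $\pi$ carries a bit, which the child generates from the value of the parent.

- An endpoint with an outgoing path edge is a fair bit, and the edge carries that bit. An endpoint with an incoming path edge equals the bit on it.
- An inner non-collider $c$ takes values in $[0,1]$. It has density $2z^b(1-z)^{1-b}$ if it receives a bit $b$, and it is uniform if it receives none. Its outgoing path edges carry conditionally independent Bernoulli$(X_c)$ bits.
- A collider stores the sum modulo two of its incoming bits, and its tail copies this bit. A continuous vertex stores a bit by being uniform on one of two disjoint intervals.
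- All other variables are independent, with arbitrary densities.

Then $P_0$ has a density and is Markov to $\mathcal G$.

Take any randomized discretization. Condition on a positive-probability value of the table variables in $U\setminus\{u,v\}$ for which all tails end in $0$. The two bits at each collider then agree. Hence the conditional $2\times2$ table of $(X_u,X_v)$ is proportional to the product, over the inner non-colliders along $\pi$, of the matrices
$$W_c(b,b')=\int_0^1z^{b+b'}(1-z)^{2-b-b'}\omega_c(z)\,dz .$$
Here $\omega_c(z)$ is the probability of the observed level of $c$ given $X_c=z$. Each $W_c$ is the Gram matrix of $1-z$ and $z$ under a non-zero atomless measure, so its determinant is positive. The product has rank two, and (5) fails.

*An open set of counterexamples.* For fixed $k$, the level probabilities of each variable range over a weak-\* compact metrizable subset of $L^\infty(\mathbb R)^k$. The table depends continuously on them, as one sees by approximating the density of $P_0$ in $L^1$ by finite sums of product functions. The tables attainable from $P_0$ thus form a compact set. It has positive total variation distance from the closed set defined by (5).

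Discretization does not increase total variation distance. Hence no network sufficiently close to $P_0$ has a Markov $k$-level discretization. Such networks exist, since each mechanism of $P_0$ can be mixed with a small multiple of a positive density. This contradicts (c). □

### D.3 Proofs of the Corollaries

**Corollary 1.** Uncorrelated Gaussian variables are independent and remain so after discretization. In a faithful table they can have no common ancestor, which proves necessity. Conversely, under the stated condition, sets that are independent under $P$ have no common ancestor in $\mathcal H$. Every table Markov to $\mathcal H$ therefore satisfies (ii) of Thm. 1, while (i) and (iii) are void. Apply Lemma 3 to $\mathcal H$, and then Thm. 1. □

**Corollary 2(a).** Condition (A2) holds because $D$ is ancestral. Outside the zero sets of finitely many non-zero polynomials in the parameters, the following statements hold:

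- We have $\psi\ne0$.
- Continuous variables with a common continuous ancestor are correlated under every $P^\delta$.
- The means of $X_c$ under $P^\delta$ and $P^{\delta'}$ differ whenever $\delta$ and $\delta'$ differ on a discrete parent of a continuous ancestor of $c$.

Every positive table Markov to $\mathcal G$ then satisfies (ii) and (iii) of Thm. 1. Apply Lemma 3 and Thm. 1.

**Corollary 2(b).** Necessity follows as in Cor. 1. For sufficiency, join two vertices if they have a common ancestor in $\mathcal G$. For a network $P$, let $T^P$ be the system of cumulants (2) under $P$, over the sets $S$ that are connected in this graph.

The linear network with unit coefficients and standard normal noises has exactly this covariance graph. Appendix B gives a non-degenerate $g$ for it. Hence $\Delta(T^P[g])\neq0$ is a generic condition. Cumulants of disconnected sets vanish under every network on $\mathcal G$, and under every table Markov to an $\mathcal H$ that satisfies the stated condition. Step 2 of Appendix B and Lemma 3 now give the result.

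**Corollary 2(c).** The family contains the linear network just used, so it suffices to show that box probabilities are real analytic in $\theta$. Linear growth gives $\|X\|\le L(1+\|\varepsilon\|)$, locally uniformly in real $\theta$. The density is thus bounded by $L'e^{-\lambda\|x\|^2}$ for some $\lambda>0$, again locally uniformly. For complex $\theta$, its modulus gains a factor of at most $\exp(L''\|\mathrm{Im}\,\theta\|^2(1+\|x\|^2))$. Box probabilities therefore extend holomorphically to a neighborhood of each real $\theta$. Consequently, $\Delta(T^{P_\theta}[g])$ is a non-zero real analytic function, and its zero set has Lebesgue measure zero. □
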